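# A nearly optimal trade-off between function and derivative evaluations for generalized equations of gradient type

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the generalized equation $f(u)+g(u)\ni0$ in a Hilbert space. The operator $g$ is maximal monotone, and $f$ is a gradient whose derivative is Lipschitz continuous and uniformly weakly coercive on the whole space. Linearized problems are assumed to be solved exactly. Suppose that the Kantorovich number $h$ of the starting point is large. We show that $N$ values of $f$ and $J\le N$ values of $f'$ suffice to reach the region of quadratic convergence of the generalized Newton method, provided that $N^3J^{1/2}\ge Ch(\log\log h)^4$ and $J\ge C(\log\log h)^2$. In high dimension every deterministic method needs $N^3J^{1/2}\ge h/C$. We also show that $O(\log\log h)$ derivatives and $O(h^{1/3}\log\log h)$ function values are enough.

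For composite convex minimization with a Lipschitz Hessian, it follows that the optimal dimension-free deterministic rate is $N^{-3}J^{-1/2}$, up to a power of $\log\log N$, whenever $C(\log\log N)^2\le J\le N$. For monotone functions that are not gradients we prove a strictly stronger lower bound, and leave the exact trade-off open.

*Keywords:* Generalized equations; Generalized Newton method; Chord method; Kantorovich theorem; Lazy Hessians; Oracle complexity

## 1. Introduction

Let $H$ be a real Hilbert space with scalar product $(\cdot,\cdot)$. Given a differentiable function $f:H\to H$ and a maximal monotone operator $g$, we consider the generalized equation [17]

$$f(u)+g(u)\ni0. \tag{1.1}$$

We say that (1.1) is of *gradient type* if $f=\nabla\psi$. No such condition is placed on $g$. The choice $g=\partial\phi$ gives the minimization of $\psi+\phi$ with a nonsmooth convex term $\phi$. Other choices give saddle point problems with bilinear coupling, and variational inequalities and complementarity problems in which a gradient is perturbed by a monotone linear map.

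The generalized Newton method [10] and the generalized chord method both have the form

$$A_ku_{k+1}+g(u_{k+1})\ni A_ku_k-f(u_k),\qquad k=0,1,\dots, \tag{1.2}$$

with $A_k=f'(u_k)$ and $A_k=f'(u_0)$ respectively. Uko [19] proved Kantorovich theorems for both. Let $M$ be a Lipschitz constant of $f'$, and let $\sigma>0$ be the sum of the coercivity constant of $f'$ and the monotonicity modulus of $g$. For $v\in g(x)$ we call

$$\kappa(x,v)=\frac{M\,\|f(x)+v\|}{\sigma^2} \tag{1.3}$$

the *Kantorovich number* of the pair $[x,v]$. By [19, Theorems 2.10 and 2.11], both methods converge if the initial pair has Kantorovich number $h<\frac12$.

The point of the chord method is that derivatives are expensive, and that for $h<\frac12$ one derivative is enough. This raises the question of how many are needed when $h$ is large, and of how far they can be replaced by values of $f$.

The reuse of derivatives is classical [18], but most global bounds concern convex minimization. In that setting $h$ corresponds to $MR^3/\varepsilon$, where $R$ is the initial distance to a minimizer and $\varepsilon$ is the required accuracy. With a new Hessian at each step, Nesterov [15] obtained $O(h^{1/3})$ steps. Monteiro and Svaiter [13] improved the exponent to $2/7$, Kovalev and Gasnikov [11] removed a logarithm, and Arjevani, Shamir and Shiff [1] showed that $2/7$ is optimal.

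Now suppose that a Hessian costs as much as $m$ gradients, and ignore logarithmic factors. Doikov, Chayti and Jaggi [7] obtained total cost $m+m^{1/2}h^{1/2}$. Chen, Liu, Luo and Zhang [4] obtained $m+m^{5/7}h^{2/7}$ and later $m+m^{13/21}h^{2/7}$, which is the best bound known to us. For general monotone problems, reuse of derivatives is studied in [5], and Jiang and Yoon [9] obtain the exponent $2/5$ with a new derivative at each step.

We determine the trade-off for problems of gradient type, under the global assumptions stated in Section 2. We count evaluations of $f$ and $f'$, and regard problems of the form (1.2) as exactly solvable. Up to powers of $\log\log h$, a pair with $\kappa\le\frac12$ can be computed from $N$ values and $J\le N$ derivatives, deterministically and in every dimension, precisely when

$$N^3J^{1/2}\gtrsim h. \tag{1.4}$$

Sufficiency requires $J\gtrsim(\log\log h)^2$. In particular, the exponent $1/3$ of [15] is attained with almost no derivative evaluations. For $m\le h^{1/3}$, the optimal cost is $m^{1/7}h^{2/7}$, again up to powers of $\log\log h$.

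The reason is that Lipschitz continuity is a poor guide to the life span of a derivative. It allows $f'$ to grow by about $\sigma h$ between the starting point and the solution. Convexity forces the much stronger bound $f'(x)\le2f'(u_0)+O(\sigma h^{2/3})$ at every point $x$ halfway between $u_0$ and a point of comparable quality. The iterates of a method need not be such midpoints. We therefore replace $\psi$ by an average of contracted copies of itself, in which each copy controls the derivative of the preceding one.

Section 2 contains the methods and their analysis. Section 3 contains the lower bounds, one of which shows that (1.4) is not sufficient when $f$ is not a gradient.

## 2. The main results

Throughout this section $f=\nabla\psi$ is differentiable on all of $H$, and

$$\|f'(x)-f'(y)\|\le M\|x-y\|\qquad\forall x,y\in H. \tag{2.1}$$

Following [19], let $g$ be maximal monotone with modulus $\alpha\ge0$, let $(f'(x)w,w)\ge c\|w\|^2$ for all $x,w$, and suppose that $\sigma=c+\alpha>0$. Replacing $f$ and $g$ by $f+\alpha I$ and $g-\alpha I$ changes neither (1.1) nor (1.3). We may therefore assume that

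$$f'(x)\ge\sigma I\quad\forall x\in H,\qquad g\text{ is maximal monotone}. \tag{2.2}$$

The constants $M>0$ and $\sigma$ are known. Problem (1.1) has a unique solution $u$, and so does every problem

$$Az+g(z)\ni b \tag{2.3}$$

with $A$ bounded and coercive (see [3] and [19, Lemma 2.2]). Our methods solve $O(1)$ problems (2.3) per evaluation of $f$. In each of them $A$ is a linear combination of $I$ and a stored derivative.

We write $\ell(t)=\log\log(16+t)$. All constants implied by $O(\cdot)$ are absolute.

Progress is measured by the function

$$D(x)=\psi(x)-\psi(u)-(f(u),x-u)\ \ge\ \tfrac12\sigma\|x-u\|^2,$$

which is used only in the analysis. It is convex and $D''=f'$. If $v\in g(x)$, then monotonicity gives $(f(x)-f(u),x-u)\le(f(x)+v,x-u)$. The left side dominates both $\sigma\|x-u\|^2$ and $D(x)$, so

$$\|x-u\|\le\frac{\|f(x)+v\|}{\sigma},\qquad D(x)\le\frac{\|f(x)+v\|^2}{\sigma}. \tag{2.4}$$

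Taylor's formula and (2.1) give

$$\big|D(x+w)+D(x-w)-2D(x)-(f'(x)w,w)\big|\le\tfrac13M\|w\|^3. \tag{2.5}$$

We also recall the local behaviour of Newton's method [19, Theorem 2.5]. If $d_k=M\|u_k-u\|/(2\sigma)$, then $d_{k+1}\le d_k^2$. The step produces the vector $v_{k+1}=-f(u_k)-f'(u_k)(u_{k+1}-u_k)\in g(u_{k+1})$, which satisfies $\|f(u_{k+1})+v_{k+1}\|\le\frac12M\|u_{k+1}-u_k\|^2$. Consequently

$$d_0\le2^{-1/2}\quad\Longrightarrow\quad\kappa(u_{k+1},v_{k+1})\le8d_k^2\le8\cdot2^{-2^k}. \tag{2.6}$$

The first lemma compares derivatives at two points without using the distance between them.

**Lemma 2.1.** *Let $\Gamma>0$, $D(x_0)\le\Gamma$, $D(y)\le\Gamma$ and $0<t\le1$. Then the point $x=tx_0+(1-t)y$ satisfies*

$$f'(x)\le t^{-1}f'(x_0)+t^{-4/3}(6M^2\Gamma)^{1/3}I .$$

**Proof.** Since $x\pm tw=t(x_0\pm w)+(1-t)y$, convexity and (2.5) at $x_0$ give

$$D(x+tw)+D(x-tw)\le2\Gamma+t(f'(x_0)w,w)+\tfrac13tM\|w\|^3 .$$

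By (2.5) at $x$ and $D(x)\ge0$, the left side is at least $t^2(f'(x)w,w)-\frac13t^3M\|w\|^3$. Hence

$$t^2(f'(x)w,w)\le t(f'(x_0)w,w)+2\Gamma+\tfrac23tM\|w\|^3 .$$

Take $w$ of arbitrary direction with $\|w\|^3=6\Gamma/(tM)$, and divide by $t^2\|w\|^2$. □

We now describe a chord method that uses a single derivative. Its data are a point $x_0$, a number $\Delta\ge D(x_0)$ and a number $s\in(0,\frac12]$. Put

$$h=M\Delta^{1/2}\sigma^{-3/2},\qquad r=(\Delta/\sigma)^{1/2},\qquad\mu=(M^2\Delta)^{1/3},$$

and suppose that $h\ge1$. Then

$$\|x_0-u\|\le\sqrt2\,r,\qquad Mr=\mu h^{1/3},\qquad\mu r^2=\Delta h^{2/3},\qquad Mr^3=h\Delta. \tag{2.7}$$

Let $L\ge0$ be the least integer with $2^{2^L}\ge h$. For $0\le j\le L$ define

$$s_j=2^{-j}s,\qquad X_j(y)=s_jx_0+(1-s_j)y,\qquad\omega_j=2^{-2^j}\Big/\sum_{i=0}^L2^{-2^i}.$$

The sum in the denominator lies in $[\frac12,1)$, so

$$\sum_j\omega_j=1,\qquad\omega_j\le2^{1-2^j},\qquad\omega_{j+1}\ge\tfrac12\omega_j^2,\qquad\omega_L\le2/h. \tag{2.8}$$

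Set

$$\tau=\sum_j\omega_j(1-s_j)\ge\tfrac12,\qquad\tilde f(y)=\sum_j\omega_j(1-s_j)f(X_j(y)),$$

$$P=f'(x_0)+\mu I,\qquad Q=400\,s^{-4/3}P,\qquad n=\lceil50\,s^{-5/3}h^{1/3}\rceil,\qquad\theta=\frac1{sn}.$$

The *averaged chord method* starts from $z_0=x_0$. For $k=0,\dots,n-1$ it computes

$$\begin{aligned}
&y_k=(1-\theta)x_k+\theta z_k,\\
&\theta Qz_{k+1}+\tau g(z_{k+1})\ni\theta Qz_k-\tilde f(y_k),\\
&x_{k+1}=(1-\theta)x_k+\theta z_{k+1}.
\end{aligned} \tag{2.9}$$

It returns $x^+=x_0+\tau(\bar x-x_0)$, where $\bar x=\frac1n\sum_{k<n}x_k$.

For the analysis we introduce the nonnegative convex function

$$F(y)=\sum_{j=0}^L\omega_jD(X_j(y)).$$

Its gradient is $\nabla F=\tilde f-\tau f(u)$. Convexity of $D$ and $D(u)=0$ give

$$F(x_0)\le\Delta,\qquad F(u)\le s\Delta,\qquad D(x_0+\tau(y-x_0))\le F(y). \tag{2.10}$$

We write $\|w\|_Q^2=(Qw,w)$ and $\|w\|_*^2=(Q^{-1}w,w)$.

**Lemma 2.2.** *Let $S=\{y:F(y)<128\Delta\}$. Then the following hold.*

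(a) *$F''(y)\le Q$ for all $y\in S$.*

(b) *$\|\nabla F(y)\|_*\le\sqrt{2F(y)}$ for all $y\in S$.*

(c) *If $\sqrt{2F(y)}+\|w\|_Q<16\sqrt\Delta$, then $\sqrt{2F(y+w)}\le\sqrt{2F(y)}+\|w\|_Q$.*

(d) *$\frac12\theta^2\|x_0-u\|_Q^2\le\Delta$.*

**Proof.** (a) Fix $y\in S$ and write $X_j=X_j(y)$. For $j<L$ we have $X_j=tx_0+(1-t)X_{j+1}$, where

$$t=\frac{s_j-s_{j+1}}{1-s_{j+1}}\ge2^{-j-1}s .$$

Both $D(x_0)$ and $D(X_{j+1})$ are at most $128\Delta/\omega_{j+1}\le256\Delta/\omega_j^2$. Since $(6\cdot256)^{1/3}<12$, Lemma 2.1 and (2.8) yield

$$\omega_jf'(X_j)\le12\,\omega_j^{1/3}t^{-4/3}P\le12\cdot2^{(4j+5-2^j)/3}s^{-4/3}P .$$

Moreover $\sum_{j\ge0}2^{(4j+5-2^j)/3}<27$.

For the last term we use (2.1). By (2.10), the point $x_0+\tau(y-x_0)$ lies within $16r$ of $u$. Hence $\|y-x_0\|\le2(16+\sqrt2)r\le35r$. By (2.7) and (2.8),

$$\omega_Lf'(X_L)\le f'(x_0)+\frac{70Mr}{h}I\le70P .$$

Therefore $F''(y)\le\sum_j\omega_jf'(X_j)\le(324+70)s^{-4/3}P\le Q$.

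(b) Consider the points $y-tQ^{-1}\nabla F(y)$ for $0\le t\le1$. Up to the first exit from $S$, part (a) bounds the value of $F$ at such a point by

$$F(y)-(t-\tfrac12t^2)\|\nabla F(y)\|_*^2\le F(y).$$

So there is no exit. Take $t=1$ and use $F\ge0$.

(c) Up to the first exit of $y+tw$ from $S$, parts (a) and (b) give

$$F(y+tw)\le\tfrac12\big(\sqrt{2F(y)}+t\|w\|_Q\big)^2 .$$

For $0\le t\le1$ the right side is below $128\Delta$, so again there is no exit.

(d) Let $w=u-x_0$ and $\chi(t)=D(x_0+tw)$. On $[0,1]$ we have $0\le\chi\le\Delta$ and $\chi''(t)\ge\chi''(0)-tM\|w\|^3$. For $0<t\le\frac12$ it follows that

$$2\Delta\ge\chi(0)-2\chi(t)+\chi(2t)=\int_0^t\!\!\int_0^t\chi''(\xi+\xi')\,d\xi\,d\xi'\ge t^2\big(\chi''(0)-tM\|w\|^3\big).$$

With $t=\frac12h^{-1/3}$, (2.7) gives $(f'(x_0)w,w)\le(8+\sqrt2)\Delta h^{2/3}$. Hence $(Pw,w)\le12\Delta h^{2/3}$. The assertion follows because $\theta\le s^{2/3}h^{-1/3}/50$. □

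**Theorem 2.3.** *Suppose that (2.1) and (2.2) hold, that $D(x_0)\le\Delta$, that $h=M\Delta^{1/2}\sigma^{-3/2}\ge1$, and that $0<s\le\frac12$. Then the averaged chord method uses one derivative and $O(\ell(h)s^{-5/3}h^{1/3})$ values of $f$, and*

$$D(x^+)\le3s\Delta .$$

**Proof.** The number of values is $(L+1)n$. Let

$$W_k=F(x_k)+\tfrac12\theta^2\|z_k-u\|_Q^2 .$$

By Lemma 2.2(d), $W_0\le2\Delta$. We prove by induction that

$$W_{k+1}\le W_k-\theta F(x_k)+\Delta/n,\qquad0\le k<n. \tag{2.11}$$

Suppose that (2.11) holds for all indices below $k$, so that $W_0,\dots,W_k\le3\Delta$. Put $a=\sqrt{6\Delta}$, and note that $6a<16\sqrt\Delta$. Since $x_k$ is a convex combination of $z_0,\dots,z_k$, we have

$$\sqrt{2F(x_k)}\le a,\qquad\theta\|z_k-u\|_Q\le a,\qquad\theta\|x_k-u\|_Q\le a .$$

Thus $\|y_k-x_k\|_Q\le2a$. Lemma 2.2(b),(c) gives $\|\nabla F(y_k)\|_*\le\sqrt{2F(y_k)}\le3a$.

As $-f(u)\in g(u)$, the inclusion in (2.9) and the monotonicity of $g$ imply

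$$\big(\theta Q(z_{k+1}-z_k)+\nabla F(y_k),\,z_{k+1}-u\big)\le0. \tag{2.12}$$

It follows that

$$\theta\|z_{k+1}-u\|_Q\le\theta\|z_k-u\|_Q+\|\nabla F(y_k)\|_*\le4a .$$

Hence $\|x_{k+1}-x_k\|_Q\le5a$, and Lemma 2.2(c) gives $\sqrt{2F(x_{k+1})}\le6a$. The segment from $y_k$ to $x_{k+1}$ therefore lies in the convex set $S$.

We have $x_{k+1}-y_k=\theta(z_{k+1}-z_k)$. Using Lemma 2.2(a) and then convexity, we obtain

$$\begin{aligned}
F(x_{k+1})&\le F(y_k)+(\nabla F(y_k),x_{k+1}-y_k)+\tfrac12\theta^2\|z_{k+1}-z_k\|_Q^2\\
&\le(1-\theta)F(x_k)+\theta F(u)+\theta(\nabla F(y_k),z_{k+1}-u)+\tfrac12\theta^2\|z_{k+1}-z_k\|_Q^2 .
\end{aligned}$$

By (2.12), the last two terms add up to at most $\frac12\theta^2(\|z_k-u\|_Q^2-\|z_{k+1}-u\|_Q^2)$. Also $\theta F(u)\le\theta s\Delta=\Delta/n$. This proves (2.11).

Summation gives $\theta\sum_{k<n}F(x_k)\le3\Delta$. By (2.10) and convexity, $D(x^+)\le F(\bar x)\le3\Delta/(n\theta)=3s\Delta$. □

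**Remark 2.4.** The recursion (2.9) is an accelerated gradient step of the kind used in [2]. Acceleration in the presence of a monotone operator appears in [6], and the confinement of iterates to a sublevel set on which the Hessian is bounded appears in [12]. Nesterov [16] uses convexity to control third derivatives when these are Lipschitz continuous. The additional ingredients here are Lemma 2.1 and the average $F$, which need only (2.1).

Repeating the method with a rapidly decreasing $s$ leads to the Kantorovich region.

**Theorem 2.5.** *Suppose that (2.1) and (2.2) hold. Let a point $x$ and a number $\Delta\ge D(x)$ be given, and put $h=M\Delta^{1/2}\sigma^{-3/2}$. Let $0<\eta\le1$ and $\ell=\ell(h+1/\eta)$. Then a pair with Kantorovich number at most $\eta$ can be computed from*

$$O(\ell)\ \text{derivatives}\quad\text{and}\quad O\big(\ell\,(1+h^{1/3})\big)\ \text{values of }f .$$

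*In particular, these bounds hold when we start from a pair with Kantorovich number $h$.*

**Proof.** Put $q_0=1$ and $q_{i+1}=2q_i^{21/20}$. Let $\Delta_i=\Delta/q_i$ and $h_i=hq_i^{-1/2}$. As long as $h_i\ge1$, apply Theorem 2.3 with $\Delta_i$ and $s=q_i^{-1/20}/6$. This produces a point with $D\le\Delta_{i+1}$, at the cost of one derivative and $O(\ell h^{1/3}q_i^{-1/12})$ values.

Since $q_i\ge2^i$, the total number of values is $O(\ell h^{1/3})$. Since $\log_2q_i\ge(21/20)^{i-1}$ for $i\ge1$, there are $O(\ell)$ stages.

Once $h_i<1$, the current point satisfies $M\|x-u\|/(2\sigma)\le2^{-1/2}$. By (2.6), $O(\ell)$ Newton steps finish the computation. For the last assertion take $\Delta=\|f(x)+v\|^2/\sigma$ and use (2.4). □

To exploit a larger supply of derivatives, we need a version whose cost depends on the actual distance to the solution.

**Lemma 2.6.** *Let $y\in H$, and let an upper bound $R$ for $d=\|y-u\|$ be given. Let $0<\eta\le1$ and $\ell=\ell(MR/\sigma+1/\eta)$. Without knowledge of $d$, a pair with Kantorovich number at most $\eta$ can be computed from $O(\ell^2)$ derivatives and $O(\ell^2+\ell\,(Md/\sigma)^{1/3})$ values.*

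**Proof.** Put $t_0=1$ and $t_{j+1}=2t_j^{3/2}$. Let $p$ be the least index with $t_p\ge MR/\sigma$. Then $t_j\ge2^j$, $p=O(\ell)$ and $t_p\le2\max\{1,MR/\sigma\}^{3/2}$. Consider the problems

$$f(x)+\sigma(t_j-1)(x-y)+g(x)\ni0,\qquad j=p,p-1,\dots,0. \tag{2.13}$$

Problem $j$ satisfies (2.1) and (2.2) with constants $M$ and $\sigma t_j$, and problem $0$ is (1.1). The solution $u^{(j)}$ of problem $j$ satisfies $(y-u^{(j)},u^{(j)}-u)\ge0$ by monotonicity. Hence $\|u^{(j)}-y\|\le d$.

We solve the problems in turn, each until the norm of its residual is at most $\eta\sigma^2/M$. For problem $j$ this means a Kantorovich number of at most $\eta t_j^{-2}$. For problem $p$, (2.6) shows that $O(\ell)$ Newton steps from $y$ suffice.

Let $[x,v]$ be the pair found for problem $j+1$, and let $e$ be its residual. Then $\|x-y\|\le d+\|e\|/(\sigma t_{j+1})$. The residual of this pair in problem $j$ thus has norm at most $2\|e\|+\sigma t_{j+1}d$. Its Kantorovich number $h_j$ for problem $j$ is computable, and

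$$h_j\le2+2\,\frac{Md}{\sigma}\,t_j^{-1/2}\le2+2\,\frac{Md}{\sigma}\,2^{-j/2}. \tag{2.14}$$

Apply Theorem 2.5 to each problem and sum over $j$. □

The next proof uses an accelerated proximal outer iteration, as in [13]. We take it in the contracted form of [8]. As in [11], the step sizes are fixed in advance and only the total inner cost is estimated.

**Theorem 2.7.** *Suppose that (2.1) and (2.2) hold, and let a pair with Kantorovich number $h$ be given. Let $K>0$, $0<\eta\le1$ and $\ell=\ell(h+1/\eta)$. Then a pair with Kantorovich number at most $\eta$ can be computed from $O(K\ell^2+\ell)$ derivatives and*

$$O\big(K\ell^2+\ell+\ell\,h^{1/3}(1+K)^{-1/6}\big)$$

*values of $f$.*

**Proof.** If $\min\{K,h\}<2$, Theorem 2.5 applies. If $K>h\ge2$, the assertion follows from the case $K=h$. After rounding down, we may therefore assume that $2\le K=2^p\le h$.

*One outer step.* Given $x,z\in H$ and $0<\theta\le\frac12$, consider the following problem for $z^+$, in which $x^+=(1-\theta)x+\theta z^+$:

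$$f(x^+)+\sigma(z^+-x^+)+\frac{\sigma(1-\theta)}\theta(z^+-z)+g(z^+)\ni0. \tag{2.15}$$

It is of gradient type, and it satisfies (2.1) and (2.2) with constants $M\theta^2$ and $\sigma/\theta$. Suppose that $z^+$ solves it with residual $e$. Since $\theta(z^+-x^+)=(1-\theta)(x^+-x)$, the strong convexity of $D$ gives

$$\theta(\nabla D(x^+),z^+-u)\ge D(x^+)-(1-\theta)D(x)+\tfrac12\theta\sigma\|x^+-u\|^2 .$$

Furthermore,

$$2(z^+-x^+,z^+-u)\ge\|z^+-u\|^2-\|x^+-u\|^2,$$

$$2(z^+-z,z^+-u)=\|z^+-u\|^2-\|z-u\|^2+\|z^+-z\|^2 .$$

Put $V=D(x)+\frac12\sigma\|z-u\|^2$, and define $V^+$ in the same way from $x^+$ and $z^+$. Take the scalar product of the residual with $\theta(z^+-u)$ and use the monotonicity of $g$. This gives

$$V^++\tfrac14\sigma\|z^+-z\|^2\le(1-\theta)V+\theta(e,z^+-u).$$

As $(e,z^+-u)\le\|e\|^2/\sigma+\frac12V^+$, we conclude that

$$V^++\tfrac14\sigma\|z^+-z\|^2\le(1-\tfrac12\theta)V+2\theta\|e\|^2/\sigma. \tag{2.16}$$

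*The schedule.* Start with $x$ and $z$ equal to the given point, and put $\Delta_i=2\cdot4^{-i}\sigma^3h^2/M^2$. By (2.4), $V\le\Delta_0$ initially.

In round $i=0,\dots,p-1$, set $K_i=2^{-i}K$ and $\theta=1/K_i$, and perform $5K_i$ outer steps. Each problem (2.15) is solved by Lemma 2.6, with starting point $z$, distance bound $2(\Delta_i/\sigma)^{1/2}$ and target Kantorovich number $h^{-4}/4$.

The distance bound is valid whenever $V\le\Delta_i$, by (2.16) with $e=0$. Since $\theta h\ge1$ and $2^i\le h$, the target ensures that

$$\|e\|^2\le\frac{\sigma^4}{16M^2}\le\frac{\sigma\Delta_i}{32}.$$

Thus (2.16) gives

$$V^+-\tfrac18\Delta_i\le(1-\tfrac12\theta)(V-\tfrac18\Delta_i).$$

By induction, $V\le\Delta_i$ throughout round $i$. At the end of the round $V\le\Delta_{i+1}$, because $\exp(-5/2)<\frac18$.

*The cost.* Summing (2.16) over round $i$ gives $\sum\|z^+-z\|^2\le8\Delta_i/\sigma$. Let $d_k$ be the distance from $z$ to the exact solution of (2.15) at the $k$th step of the round. Then $d_k\le\|z^+-z\|+\theta\|e\|/\sigma$, so $\sum_kd_k^2\le17\Delta_i/\sigma$. Hölder's inequality yields

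$$\sum_k\Big(\frac{M\theta^3d_k}{\sigma}\Big)^{1/3}\le\theta\Big(\frac M\sigma\Big)^{1/3}(5K_i)^{5/6}\Big(\frac{17\Delta_i}\sigma\Big)^{1/6}=O\big(2^{-i/6}h^{1/3}K^{-1/6}\big).$$

By Lemma 2.6, all rounds together use $O(K\ell^2)$ derivatives and $O(K\ell^2+\ell h^{1/3}K^{-1/6})$ values.

After the last round $D(x)\le\Delta_p$. Theorem 2.5, with $\sqrt2\,h/K$ in place of $h$, completes the computation within the stated bounds. □

We can now prove the sufficiency of (1.4). If a vector $v_0\in g(u_0)$ is known, then (2.4) allows the choice $R=\|f(u_0)+v_0\|/\sigma$ below. With this choice $h$ is the Kantorovich number of $[u_0,v_0]$.

**Theorem 2.8.** *Let $f$ be a gradient, and suppose that (2.1) and (2.2) hold. Let $u_0$ and $R\ge\|u_0-u\|$ be given, and put $h=MR/\sigma$ and $\ell=\ell(h)$. A pair with Kantorovich number at most $\frac12$ can be computed deterministically within each of the following budgets.*

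(a) *For any $K\ge1$: $O(K\ell^2)$ derivatives and $O(K\ell^2+\ell h^{1/3}K^{-1/6})$ values.*

(b) *$N$ values and $J$ derivatives, whenever*

$$N\ge J\ge C\ell^2\qquad\text{and}\qquad N^3J^{1/2}\ge C\ell^4h,$$

*where $C$ is an absolute constant.*

(c) *Total cost $O(\ell^2(m+m^{1/7}h^{2/7}))$, if a value costs $1$ and a derivative costs $m\ge1$.*

**Proof.** Follow the proof of Lemma 2.6 with $y=u_0$ and $\eta=\frac12$. For $j<p$, solve problem $j$ of (2.13) by Theorem 2.7, with $2^{-j/2}K$ in place of $K$. By (2.14),

$$h_j^{1/3}(1+2^{-j/2}K)^{-1/6}=O\big(1+2^{-j/12}h^{1/3}K^{-1/6}\big).$$

Summation over the $O(\ell)$ problems proves (a).

For (b), take $K$ to be a small constant multiple of $J/\ell^2$. The number of derivatives is then at most $J$, and the number of values is at most $J/2+O(\ell^{4/3}h^{1/3}J^{-1/6})$. The latter is at most $N$ when $C$ is large.

For (c), take $K=\max\{1,(h/m^3)^{2/7}\}$. □

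From the resulting pair, the generalized Newton method converges quadratically by (2.4) and (2.6). Coercivity can be removed by regularization.

**Corollary 2.9.** *Let $f=\nabla\psi$ satisfy (2.1), with $\psi$ convex, and let $g$ be maximal monotone. Suppose that (1.1) has a solution within a known distance $R$ of $u_0$. Let $\ell=\ell(N)$ and $N\ge J\ge C\ell^2$, where $C$ is a sufficiently large absolute constant. Then $N$ values and $J$ derivatives suffice to compute $x$ and $v\in g(x)$ with*

$$\|f(x)+v\|=O\Big(\frac{\ell^4MR^2}{N^3J^{1/2}}\Big).$$

*If $g=\partial\phi$ for a proper lower semicontinuous convex function $\phi$, then also*

$$(\psi+\phi)(x)-\min(\psi+\phi)=O\Big(\frac{\ell^4MR^3}{N^3J^{1/2}}\Big).$$

**Proof.** Put $h=N^3J^{1/2}/(C'\ell^4)$ and $\sigma=MR/h$, and note that $\ell(h)=O(\ell)$. Choose $C'$ and then $C$ so large that $h\ge1$ and the conditions of Theorem 2.8(b) hold.

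Apply that theorem to $f+\sigma(\cdot-u_0)$. As in Lemma 2.6, the solution of the regularized problem is within $R$ of $u_0$. We obtain a pair whose regularized residual has norm at most $\sigma^2/M\le\sigma R$. Hence $\|x-u_0\|\le2R$ and $\|f(x)+v\|\le3\sigma R$.

If $g=\partial\phi$ and $u$ is a minimizer within $R$ of $u_0$, the optimality gap is at most $(f(x)+v,x-u)\le9\sigma R^2$. □

## 3. Lower bounds

In this section $g=0$ and $u_0=0$. A *deterministic $(N,J)$-method* knows $M$, $\sigma$ and $R$. It adaptively requests at most $N$ values $f(x)$ and at most $J$ whole operators $f'(x)$, at arbitrary points and in any order. It then outputs a point. Its other computations are unrestricted.

Let $1\le J\le N$ and $\dim H\ge10N+2$. Put

$$\nu=\lceil N/J\rceil,\qquad B=4J,\qquad n=B\nu,$$

so that $N+J\nu\le n/2$ and $n\le8N$. Let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$, and let $E_p=\operatorname{span}\{e_i:i\le p\}$.

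We call a $C^1$ map $G:\mathbb R^{n+1}\to\mathbb R^{n+1}$ a *block chain* if, for every $p$ and every $y\in E_p$,

- $G(y)\in E_{p+1}$, and
- all rows and columns of $G'(y)$ with index greater than $p+\nu$ vanish.

The following lemma is a version of the resisting oracle argument of [14].

**Lemma 3.1.** *Let $G$ be a block chain and let $\beta\in\mathbb R$. For every deterministic $(N,J)$-method there is a linear isometry $U:\mathbb R^{n+1}\to H$ such that, on the function*

$$f(x)=\beta x+UG(U^*x), \tag{3.1}$$

*the output $\hat x$ satisfies $U^*\hat x\in E_{n/2}$.*

**Proof.** We choose the orthonormal vectors $Ue_i$ as the method runs. Each is taken orthogonal to all points queried up to the moment of its choice. Initially only $Ue_0$ is fixed.

Suppose that $Ue_0,\dots,Ue_p$ are fixed when $x$ is queried. All later vectors will be orthogonal to $x$, so $U^*x$ is already determined and lies in $E_p$. If $f(x)$ is requested, fix one more vector. If $f'(x)$ is requested, fix $\nu$ more. By the block chain property, the answer does not depend on the remaining choices.

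When the method stops, $p\le N+J\nu\le n/2$. Choose the remaining vectors orthogonal to $\hat x$ as well. The construction needs at most $(n+1)+(N+J+1)\le10N+2$ dimensions. □

We will use a formula for radial functions. Let $\rho=\|y\|>0$, let $w$ be a unit vector, and put $\gamma=(y,w)/\rho$. The third derivative of $\Theta(\|y\|)$ in the direction $w$ is

$$\Theta'''(\rho)\gamma^3+3\Big(\frac{\Theta''(\rho)}\rho-\frac{\Theta'(\rho)}{\rho^2}\Big)\gamma(1-\gamma^2). \tag{3.2}$$

The norm of a symmetric trilinear form on a Euclidean space is attained on the diagonal. For the $C^2$, piecewise smooth functions below, a bound on the modulus of (3.2) is therefore a Lipschitz constant for the Hessian.

The first example is a block version of the cubic chains of [1,16].

**Theorem 3.2.** *Let $1\le J\le N$, $\dim H\ge10N+2$ and*

$$h=MR/\sigma\ge2^{21}N^3J^{1/2}.$$

*For every deterministic $(N,J)$-method there is a gradient $f=\nabla\psi$ satisfying (2.1), (2.2) and $\|f(0)\|=\sigma R$ on which the output $\hat x$ satisfies*

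$$\psi(\hat x)-\min\psi\ge\tfrac16\sigma R^2,\qquad\|f(\hat x)\|>\tfrac12\sigma R .$$

*Thus the method does not even halve the Kantorovich number.*

**Proof.** For $y\in\mathbb R^{n+1}$ put

$$d_1=y_0/\sqrt n-y_1,\qquad d_i=y_{i-1}-y_i\quad(2\le i\le n).$$

Split $d$ into $B$ consecutive blocks $d^{(1)},\dots,d^{(B)}$ of length $\nu$, and let

$$T(y)=\sum_{j=1}^B\|d^{(j)}\|^3,\qquad G=\nabla\Big(\frac M{48}T(y)-\sigma Ry_0\Big).$$

If $y\in E_p$, then $d_i=0$ for $i>p+1$, and so $G(y)\in E_{p+1}$. A block with $d^{(j)}=0$ contributes nothing to $G'(y)$, and every other block ends at an index at most $p+\nu$. Hence $G$ is a block chain.

Take $f$ from Lemma 3.1 with $\beta=\sigma$. It is the gradient of the $\sigma$-strongly convex function

$$\psi(x)=\tfrac12\sigma\|x\|^2+\frac M{48}T(y)-\sigma Ry_0,\qquad y=U^*x .$$

By (3.2), the Hessian of $\|\cdot\|^3$ is $6$-Lipschitz. The same is true of the sum over disjoint blocks, and the map $y\mapsto d$ has norm at most $2$. So (2.1) holds. Clearly $\|f(0)\|=\sigma R$.

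At the point $x=Uy$ with $y_0=R/2$ and $y_i=R/(2\sqrt n)$ for $i\ge1$, we have $T=0$. This shows that $\min\psi\le-\sigma R^2/4$.

For $y=U^*\hat x$ we have $y_n=0$, and therefore

$$|y_0|\le\sqrt n\sum_i|d_i|\le\sqrt{n\nu}\,B^{2/3}T(y)^{1/3}.$$

Consequently

$$T(y)\ge\frac{|y_0|^3}{n^3B^{1/2}}\ge\frac{|y_0|^3}{2^{10}N^3J^{1/2}} .$$

The hypothesis on $h$ now gives

$$\psi(\hat x)\ge\frac{128\,\sigma}{3R}|y_0|^3-\sigma R|y_0|\ge-\frac{2\sigma R^2}{3\sqrt{128}}\ge-\frac{\sigma R^2}{12}.$$

This proves the first inequality. The second follows from $\|f(\hat x)\|^2\ge2\sigma(\psi(\hat x)-\min\psi)$. □

**Remark 3.3.** By (2.4), the solution in this example lies within $R$ of the origin. The choice $\sigma=2^{-21}MR\,N^{-3}J^{-1/2}$ shows that both estimates of Corollary 2.9 are optimal for deterministic methods in high dimension, up to the factor $\ell^4$.

The cost in Theorem 2.8(c) is optimal in the same sense, up to the factor $\ell^2$, when $m\le h^{1/3}$. Indeed, a method of cost $W$ uses at most $W$ values and $W/m$ derivatives. Theorem 3.2 then forces $W^3\max\{1,W/m\}^{1/2}\gtrsim h$, and hence $W\gtrsim m^{1/7}h^{2/7}$.

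The last result shows that Theorems 2.5 and 2.8 need the gradient structure of $f$.

**Theorem 3.4.** *Let $1\le J\le N$, $\dim H\ge10N+2$ and*

$$h=MR/\sigma\ge2^{10}N^2J^{1/2}.$$

*For every deterministic $(N,J)$-method there is a function $f$ satisfying (2.1) and $(f'(x)w,w)\ge\sigma\|w\|^2$ for all $x,w$, whose zero $u$ satisfies $\|u\|\le R$, and on which the output satisfies $\|\hat x-u\|\ge R/20$.*

**Proof.** Put $a=R/\sqrt{2n}$, $\delta=a\sqrt\nu/(5n)$ and $\lambda=(n-1)\sigma$. Let

$$\Theta'(\rho)=\begin{cases}\rho^2/(2\delta),&0\le\rho\le\delta,\\ \rho-\delta/2,&\rho\ge\delta.\end{cases}$$

Split the coordinates $y_0,\dots,y_{n-1}$ into $B$ consecutive blocks $y^{(j)}$ of length $\nu$. Let $\Phi$ be the gradient of $\sum_j\Theta(\|y^{(j)}\|)$.

The map $\Phi$ multiplies a block of norm $\rho>0$ by a factor between $1-\delta/(2\rho)$ and $1$. We have $0\le\Phi'\le I$, and $\Phi'$ vanishes on zero blocks. By (3.2), $\Phi'$ is $(1/\delta)$-Lipschitz.

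Let $Z$ be the shift with $Ze_i=e_{i+1}$ for $i<n$ and $Ze_n=0$. Then

$$G(y)=-\lambda Z\Phi(y)-n\sigma a\,e_0$$

is a block chain. Take $f$ from Lemma 3.1 with $\beta=n\sigma$. Its derivative is coercive with constant $\beta-\lambda=\sigma$, and has Lipschitz constant at most

$$\lambda/\delta\le5\sqrt2\,n^2B^{1/2}\sigma/R\le2^{10}N^2J^{1/2}\sigma/R\le M .$$

The zero of $f$ is $u=Uy$, where $y$ is the fixed point of the contraction

$$y\mapsto ae_0+(1-1/n)Z\Phi(y).$$

Consider the box defined by $(1-1/n)^{2i}a\le y_i\le a$ for $0\le i\le n$. Since $n\ge4$, all coordinates of its points exceed $a/10$. Each block then has norm at least $a\sqrt\nu/10$, so its factor is at least $1-1/n$. The contraction thus maps the box into itself, and the fixed point lies in the box.

Hence $\|u\|\le a\sqrt{n+1}\le R$. As $U^*\hat x\in E_{n/2}$, we obtain

$$\|\hat x-u\|\ge\sqrt{n/2}\,\frac a{10}=\frac R{20}.\qquad\square$$

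**Remark 3.5.** In Theorem 3.4 the output has Kantorovich number at least $h/20$. With $h=MR/\sigma$, general monotone functions therefore require $N^2J^{1/2}\gtrsim h$, so Theorem 2.8 fails for them.

The same example rules out Theorem 2.5 for such functions. Its initial Kantorovich number is $h\sqrt{n/2}$, which is $O(N^{5/2}J^{1/2})$ at the threshold. Theorem 2.5 would solve it with $O(\ell(N))$ derivatives and $o(N)$ values.

For $J=N$, the exponent $2/5$ given by Theorem 3.4 agrees with the upper bound in [9]. We do not know the exact trade-off for general monotone $f$ when $J$ is much smaller than $N$.
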